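\documentclass{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ee}{\mathsf{e}}
\newcommand{\Hb}{\overline{H}}
\newcommand{\Gb}{\overline{G}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corol}{Corollary}

\title[Networks of Processor Sharing queues with batches]{On the stability of Kelly-type networks of Processor Sharing queues with batches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study open networks of processor sharing queues in which a customer, at each station of its route, is split into a batch of jobs and moves on when the last of these jobs is completed. External arrivals are Poisson and service times are exponential. The service rate and the batch size distribution, which has finite variance, depend only on the station. For batches of a fixed size $k$, we prove that all such networks with loads less than one are stable if and only if $k\le 3$. For geometric batches, all of them are stable if the mean batch size is at most $4$, and some are transient if it is at least $5$. A symmetric ring of two stations with batch size $B$ is stable at every load less than one if and only if $\E(1+1/2+\dots+1/B)\le 2$. Finally, with enough stations and large enough batches, transience occurs at arbitrarily small loads.
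\end{abstract}

\keywords{Processor sharing; Batch sojourn time; Queueing network; Stability; Fluid model; Relative entropy.}

\maketitle

\section{Introduction}
\label{Sec:Intro}

We consider an open network of single server queues with Poisson arrivals. On entering a station, a customer is split into a batch of $B$ jobs with independent exponential service times. The server works under the Processor Sharing (PS) discipline, so that all jobs present progress at the same speed. When its last job is completed, the customer goes to the next station of its route, where it is split again. Routes are arbitrary. The network is of Kelly type, which means here that the distribution of $B$ and the mean service time of a job depend on the station only.

A station taken in isolation is the $M^{[X]}/M/1$-PS queue. The sojourn time of a job in a PS queue with batch arrivals was studied in \cite{KMR,GQS}, and response times of programs that fork into tasks sharing a processor were studied in \cite{TRS}. For geometric batches, Guillemin, Simonian, Nasri and Quintuna Rodriguez obtained the Laplace transform of the sojourn time of the whole batch \cite{GSNQ} and then its tail \cite{asymp}. Their motivation is the parallel execution of virtualized network functions \cite{cloudran}. Such functions are executed in chains, and a function starts only when the previous one has finished. The batch sojourn time is thus the time a request spends at one station of a network. Before computing delays, one has to know whether this network is stable.

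There are good reasons to expect stability whenever every station has load less than one. If $B=1$, or if each server is shared equally among batches instead of jobs, the network has a product form equilibrium \cite{BCMP,Kelly}. Bramson proved stability for FIFO networks of Kelly type \cite{BrFIFO} and for head-of-the-line proportional PS networks \cite{BrHL}. Rings of identical stations are stable under all work-conserving head-of-the-line disciplines \cite{DW,TG}. The classical unstable networks rely on priorities \cite{LK,RS}, on very different mean service times at one station \cite{Br94,Br94b}, or on LIFO with non-Poisson arrivals \cite{BrLIFO}. None of these features is present in our model, whose stability has not, to our knowledge, been studied.

The purpose of this paper is to show that this expectation is right for small batches and wrong for larger ones. Let
\begin{equation}
\label{defbeta}
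\beta=\E\Big(1+\frac12+\dots+\frac1B\Big).
\end{equation}
Batch sizes are always assumed to have finite variance. We obtain the following results.
\begin{itemize}
\item If at each station the batch size is either at most $3$ or geometric with mean at most $4$, then every network with loads less than one is stable (Theorem~\ref{ThStab}).
\item Take two identical stations crossed by two equal flows in opposite directions. This network is stable for all loads $\rho<1$ if $\beta\le2$, and it is transient for all $\rho<1$ close enough to $1$ if $\beta>2$ (Theorem~\ref{ThTwo}).
\item Take a symmetric ring of $L$ stations in which each customer visits every station once. It is stable for all batch sizes if $\rho<2/(L+1)$. If $2/(L+1)<\rho\le1/3$, it is transient for all large enough batches (Theorem~\ref{ThRing}).
\end{itemize}
Since $\beta=25/12$ for $B=4$, splitting customers into three jobs never destabilizes a network of this class, while splitting them into four can. The value $2$ has a simple origin. A congested station whose work $Q$ varies slowly holds about $\beta Q$ customers, the unit of work being the mean work of a batch. In the network with two stations, half of these customers have still to visit the other station. One unit of work at one station therefore conceals $\beta/2$ units of work for the other.

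We proceed as follows. We integrate the fluid equations of a station by means of the classical time change for PS queues \cite{Yashkov,Grish}, which turns the output into a convolution of the input. Stability is then obtained with relative entropy, an idea due to Bramson \cite{BrFIFO,BrHL}. The difficulty is that a busy station does not release customers at a constant rate, and may create bursts. The main step is an inequality showing that, for small batches, the entropy of the output is nevertheless smaller than that of the input. For transience, we show that a backlog travels from station to station and grows, as in the network of Rybko and Stolyar \cite{RS}, whose routes we borrow in the case of two stations. For large batches we are guided by the idea, used as an approximation in \cite{itc31}, that a batch leaves near the end of the busy period.

The paper is organized as follows. Section~\ref{Sec:Model} defines the network and solves its fluid equations. Small batches are treated in Section~\ref{Sec:Small}, the network with two stations in Section~\ref{Sec:Two} and large batches in Section~\ref{Sec:Large}. Section~\ref{Sec:Conclusion} lists the questions left open. Three technical lemmas are proved in the Appendix.

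\section{Notation and fundamental relations}
\label{Sec:Model}

\subsection{The network}

There are finitely many stations $j$ and classes $c$. Each class is served at one station, and we write $c\in j$. For a quantity indexed by classes, the index $j$ denotes the sum over $c\in j$. Customers of class $c$ arrive from outside as a Poisson process of rate $\gamma_c\ge0$. After service, a customer of class $c$ takes class $c'$ with probability $P_{cc'}$ and leaves with the remaining probability. The matrix $P$ has spectral radius less than $1$, and the solution of $\lambda=\gamma+P^{\mathsf T}\lambda$ has positive entries.

At each visit to station $j$, a customer is split into a number of jobs distributed as $B_j\ge1$, with $\P(B_j=i)=q_{j,i}$, mean $b_j$ and finite variance. Service times are exponential with mean $1/(b_j\mu_j)$ and the server has unit speed. All these random elements are independent. The load of station $j$ is $\rho_j=\lambda_j/\mu_j$.

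Let $n_{c,i}$ be the number of customers of class $c$ with $i\ge1$ unfinished jobs, and set
$$
N_c=\sum_{i}n_{c,i},\qquad Q_j=\frac1{b_j}\sum_{c\in j}\sum_i i\,n_{c,i}.
$$
We record a state as $z=((Q_j),(n_{c,i}))$ and put $|z|=\sum_jQ_j$. The state space $\mathcal E$ consists of the states with finitely many customers in which $n_{c,i}=0$ whenever $\P(B_j\ge i)=0$. The state $X(t)$ of the network is an irreducible Markov chain on $\mathcal E$ with bounded jump rates. The network is called \emph{stable} if $X$ is positive recurrent. If $X$ is transient, the number of jobs tends to infinity almost surely.

\subsection{Fluid equations}

Let $\cZ$ be the closure of $\{sz: s\ge0,\ z\in\mathcal E\}$ for the $\ell^1$ norm $\|\cdot\|$. On $\cZ$ we only have the inequality
$$
\sum_{c\in j}\sum_i i\,n_{c,i}\le b_jQ_j .
$$
It implies that $N_j\le b_jQ_j$ and that the sets $\{|z|\le R\}$ are compact.

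A \emph{fluid solution} is a path $(z(t))_{t\ge0}$ in $\cZ$ with Lipschitz coordinates, together with arrival rates $a_c(t)$ and departure rates $d_c(t)$, such that the following holds for $c\in j$ and almost every $t$:
\begin{gather}
a=\gamma+P^{\mathsf T}d,\qquad 0\le d_c\le b_j\mu_j,\qquad N_c(t)=N_c(0)+\int_0^t(a_c-d_c),\label{F1}\\
a_j-\mu_j\le \dot Q_j\le a_j,\qquad\text{with }\dot Q_j=a_j-\mu_j\text{ if }Q_j>0,\label{F2}
\end{gather}
and, if $Q_j>0$,
\begin{equation}
\label{F3}
\dot n_{c,i}=q_{j,i}a_c+\frac{\mu_j}{Q_j}\big((i+1)n_{c,i+1}-i\,n_{c,i}\big),\qquad d_c=\frac{\mu_jn_{c,1}}{Q_j}.
\end{equation}
Almost everywhere on $\{Q_j=0\}$ the coordinates of station $j$ have zero derivative, so that $a_c=d_c$ for $c\in j$. Fluid solutions are Lipschitz for $\|\cdot\|$, with a common constant. Their set is invariant under time shifts and under the scalings $z(t)\mapsto z(st)/s$. We never use uniqueness.

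The next two lemmas adapt the fluid limit method \cite{RS,Dai} to our setting. They are proved in Appendix~\ref{AppFluid}.

\begin{lemma}
\label{LemApprox}
Given $T,\eta,R_0>0$, there is a constant $C$ with the following property. If $R\ge1$ and $|X(0)|\le R_0R$, then with probability at least $1-C/R$ there is a fluid solution $z$ such that $\|X(Rt)/R-z(t)\|\le\eta$ for all $t\le T$.
\end{lemma}

\begin{lemma}
\label{LemStab}
Assume that $\rho_j<1$ for all $j$ and that, for some constant $C$, every fluid solution satisfies
\begin{equation}
\label{crit}
\sup_{t\ge0}|z(t)|+\sum_j\int_0^\infty\dot Q_j^2\,dt\le C|z(0)|.
\end{equation}
Then the network is stable.
\end{lemma}

\subsection{Integration in virtual time}

Fix a station $j$, whose index we omit when no confusion can arise. Let $E_1,E_2,\dots$ be independent unit exponential variables, independent of $B$, and set
$$
G=\sum_{i=2}^B\frac{E_i}{i},\qquad M=E_1+G .
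$$
The variable $M$ is distributed as the maximum of $B$ unit exponential variables, and $\E(M)=\beta$. For $s\ge0$, let $\Hb(s)=\P(M>s)$, $\Gb(s)=\P(G>s)$ and $\ee(s)=e^{-s}$, and let $h$ be the density of $M$. With $\psi(u)=\E(u^B)$, we have
\begin{equation}
\label{Hpsi}
\Hb(s)=1-\psi(u),\qquad h(s)=e^{-s}\psi'(u),\qquad\text{where }u=1-e^{-s}.
\end{equation}
Moreover, with $*$ denoting convolution,
\begin{equation}
\label{kernels}
\ee\le\Hb\le b\,\ee,\qquad \ee*\Gb=\Hb-\ee,\qquad \Gb=\Hb-h .
\end{equation}
The second relation expresses that $M=E_1+G$, and the third follows from it by differentiation.

Let $p_i(s)=ie^{-s}(1-e^{-s})^{i-1}\in[0,1]$, so that $h=\sum_iq_ip_i$. The \emph{release profile} of class $c$ in state $z$ is
$$
Y_c(z;s)=\sum_in_{c,i}\,p_i(s),\qquad s\ge0 .
$$
It satisfies $Y_c(z;0)=n_{c,1}$ and $\int_0^\infty Y_c(z;s)ds=N_c$.

A \emph{busy period} of a fluid solution is a maximal time interval on which $Q>0$. On a busy period, the \emph{virtual time} $v$ is defined by $dv=\mu\,dt/Q$. We regard the state as a function of $t$ or of $v$, and a prime denotes $d/dv$. Put
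$$
x_c=a_cQ/\mu,\qquad y_c=d_cQ/\mu=n_{c,1},
$$
and let $x$ and $y$ be the sums over $c\in j$. For any function $\Psi$ which is homogeneous of degree one,
\begin{equation}
\label{change}
\Psi\big((a_c),(d_c),\mu\big)\,dt=\Psi\big((x_c),(y_c),Q\big)\,dv .
\end{equation}
If the busy period contains $t=0$, we call it \emph{initial}. We then take $v=0$ at $t=0$, put $x_c(v)=0$ for $v<0$, and define $y_c^0=Y_c(z(0);\cdot)$. Any other busy period starts from $Q=0$, hence from $v=-\infty$ because $Q$ is Lipschitz in $t$. In that case we put $y_c^0=0$.

\begin{prop}
\label{PropConv}
On every busy period, $Q'=x-Q$ and, for $s\ge0$,
\begin{equation}
\label{profile}
Y_c(z(v);s)=y_c^0(v+s)+\int_{-\infty}^vh(v+s-w)\,x_c(w)\,dw .
\end{equation}
In particular,
\begin{equation}
\label{conv}
y_c=y_c^0+h*x_c,\qquad N_c(v)=\int_v^\infty y_c^0+(\Hb*x_c)(v),
\end{equation}
and for all $t\ge0$,
\begin{equation}
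\label{QN}
Q_j(t)\le N_j(t)+Q_j(0).
\end{equation}
\end{prop}

\begin{proof}
In virtual time, Equations~\eqref{F2} and \eqref{F3} read $Q'=x-Q$ and
$$
n_{c,i}'=q_ix_c+(i+1)n_{c,i+1}-i\,n_{c,i}.
$$
Since $p_i'=i(p_{i-1}-p_i)$ with $p_0=0$, the function $w\mapsto Y_c(z(w);v+s-w)$ has derivative $h(v+s-w)x_c(w)$. Termwise differentiation is justified because $\sum_ii\,n_{c,i}$ is locally bounded. We integrate from $w=0$ on the initial busy period. On the others we integrate from $w=-\infty$, where $Y_c\le N_c\to0$. This gives Equation~\eqref{profile}. Taking $s=0$, or integrating over $s$, gives Equation~\eqref{conv}. Finally, $Q=\ee*x$, with the extra term $Q(0)e^{-v}$ on the initial busy period. Inequality~\eqref{QN} follows because $\ee\le\Hb$.
\end{proof}

\section{Stability for small batches}
\label{Sec:Small}

\subsection{An entropy inequality for one station}

For $x,y\ge0$, let
$$
K(x,y)=x\log\frac xy-x+y,
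$$
with $K(0,y)=y$ and $K(x,0)=\infty$ for $x>0$. This function is nonnegative, convex and homogeneous of degree one. By Jensen's inequality, $K$ of an integral is therefore at most the integral of $K$.

Let $\mathcal C$ be the closed convex hull of the curve
\begin{equation}
\label{curve}
\Big(\psi'(u),\ \frac{u-\psi(u)}{1-u}\Big),\qquad 0\le u<1 .
\end{equation}
By convexity of $\psi$, every $(r,\sigma)\in\mathcal C$ satisfies $\sigma\ge0$ and $0\le r\le\sigma+1$. We say that $B$ is \emph{dissipative} if there is $\theta\in(0,1)$ such that
\begin{equation}
\label{dissip}
(\beta-1)\,K(r,1)\le\theta\,K(\sigma+1-r,\sigma)\qquad\text{for all }(r,\sigma)\in\mathcal C .
\end{equation}
This condition involves two real variables only. It is checked in Appendix~\ref{AppIneq} in the following cases.

\begin{lemma}
\label{LemIneq}
The batch size $B$ is dissipative if $B\le3$ almost surely, and also if $\P(B=i)=(1-q)q^{i-1}$ with $0<q\le3/4$.
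\end{lemma}

The next result compares the fluctuations of the departure rate and of the arrival rate around the capacity $\mu_j$.

\begin{prop}
\label{PropEnt}
If $B_j$ is dissipative, there are constants $\theta'<1$ and $C$ such that, for every fluid solution and every $T$,
\begin{equation}
\label{entropy}
\int_0^TK(d_j,\mu_j)\mathbf 1_{\{Q_j>0\}}dt\le\theta'\int_0^TK(a_j,\mu_j)\mathbf 1_{\{Q_j>0\}}dt+CQ_j(0).
\end{equation}
\end{prop}

\begin{proof}
By Equation~\eqref{change}, we can work in virtual time on each busy period separately. Let $v_*\le\infty$ correspond to the end of the busy period or to time $T$, whichever comes first.

Suppose first that the busy period is not initial. Then $Q=\ee*x$, $y=h*x$ and $N=\Hb*x$. Set $r=y/Q$ and $\sigma=N/Q-1$. By Equation~\eqref{Hpsi}, the point $(r(v),\sigma(v))$ is the average of the points \eqref{curve}, with $u=1-e^{-s}$, under the probability measure $e^{-s}x(v-s)ds/Q(v)$. Hence it lies in $\mathcal C$. On the other hand, Equation~\eqref{kernels} gives
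$$
N-y=\Gb*x,\qquad N-Q=\Gb*Q .
$$
Condition~\eqref{dissip} and Jensen's inequality now yield
$$
(\beta-1)K(y,Q)\le\theta K(\Gb*x,\Gb*Q)\le\theta\,\Gb*K(x,Q).
$$
Since $\int_0^\infty\Gb=\beta-1$, we obtain
\begin{equation}
\label{entv}
\int_{-\infty}^{v_*}K(y,Q)\,dv\le\theta\int_{-\infty}^{v_*}K(x,Q)\,dv .
\end{equation}
If $\beta=1$, this inequality is trivial because $y=Q$.

For the initial busy period, we redefine $x(v)=Q(v)=Q(0)$ for $v<0$. Then $Q=\ee*x$ for all $v<v_*$, and $K(x,Q)=0$ for $v<0$. The above argument proves Inequality~\eqref{entv} with $\hat y=h*x$ in place of $y$. For $v\ge0$ we have $\hat y-y=Q(0)\Hb-\sum_{c\in j}y_c^0$, so that
$$
\int_0^{v_*}|y-\hat y|\,dv\le(\beta+b)Q(0).
$$
Both $y/Q$ and $\hat y/Q$ lie in $[0,b]$. For every $\eta>0$ there is $C_\eta$ such that
$$
K(r,1)\le(1+\eta)K(\hat r,1)+C_\eta|r-\hat r|,\qquad r,\hat r\in[0,b],
$$
because $K(\cdot,1)$ is continuous, positive at $0$, and Lipschitz away from $0$. Taking $\eta$ so small that $\theta'=(1+\eta)\theta<1$ completes the proof.
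\end{proof}

\subsection{Stability of the network}

\begin{theorem}
\label{ThStab}
A network as defined in Section~\ref{Sec:Model} is stable if $\rho_j<1$ and $B_j$ is dissipative for every station $j$. The second condition holds if each $B_j$ is either at most $3$ or geometric with mean at most $4$.
\end{theorem}

\begin{proof}
Consider a fluid solution. Since $a=\gamma+P^{\mathsf T}d$ and $\lambda=\gamma+P^{\mathsf T}\lambda$, Jensen's inequality gives
\begin{equation}
\label{routing}
\sum_cK(a_c,\lambda_c)\le\sum_{c,c'}P_{c'c}K(d_{c'},\lambda_{c'})\le\sum_cK(d_c,\lambda_c).
\end{equation}
For a nonnegative vector $f=(f_c)$, define $\Phi_j(f)=\sum_{c\in j}K(f_c,f_j\lambda_c/\lambda_j)$. A direct computation shows that
\begin{equation}
\label{decomp}
\sum_{c\in j}K(f_c,\lambda_c)=\Phi_j(f)+K(f_j,\mu_j)+f_j\log\frac1{\rho_j}+\lambda_j-\mu_j .
\end{equation}
The function $\Phi_j$ is nonnegative, convex, homogeneous of degree one, and at most $Cf_j$. On a busy period, Equation~\eqref{conv} therefore implies
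$$
\Phi_j\big((y_c)\big)\le C\sum_{c\in j}y_c^0+h*\Phi_j\big((x_c)\big).
$$
We integrate this inequality and sum over busy periods. As $a_c=d_c$ almost everywhere on $\{Q_j=0\}$, we get
\begin{equation}
\label{mixing}
\int_0^T\Phi_j(d)\,dt\le\int_0^T\Phi_j(a)\,dt+CN_j(0).
\end{equation}

Now integrate Inequality~\eqref{routing} over $[0,T]$ and expand both sides by Equation~\eqref{decomp}. Using Inequalities~\eqref{entropy} and \eqref{mixing}, together with $\int_0^T(a_j-d_j)=N_j(T)-N_j(0)$, we obtain
$$
\sum_jN_j(T)\log\frac1{\rho_j}+(1-\theta')\sum_j\int_0^TK(a_j,\mu_j)\mathbf 1_{\{Q_j>0\}}dt\le C|z(0)|,
$$
where $\theta'<1$ and $C$ depend only on the network. By Inequality~\eqref{QN}, the bound on the first sum gives $|z(T)|\le C|z(0)|$, with a larger $C$. Since $a_j$ is bounded, $K(a_j,\mu_j)$ is at least a positive multiple of $(a_j-\mu_j)^2$, which equals $\dot Q_j^2$ when $Q_j>0$. Thus Condition~\eqref{crit} holds and Lemma~\ref{LemStab} applies. The last assertion is Lemma~\ref{LemIneq}.
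\end{proof}

\section{The network with two stations}
\label{Sec:Two}

\subsection{Rings and a criterion for transience}

The \emph{ring} with parameters $L\ge2$, $\rho$ and $B$ has $L$ stations, numbered modulo $L$, all with $\mu_j=1$ and batch size distributed as $B$. Customers enter at each station at rate $\gamma=\rho/L$, visit every station once in cyclic order, and leave. Class $(j,l)$ consists of the customers at station $j$ that are in step $l\in\{1,\dots,L\}$ of their route. Every station has load $\rho$.

In a fluid solution, let
$$
\varphi_j=\sum_{l<L}d_{(j,l)},\qquad\text{so that}\quad a_{j+1}=\gamma+\varphi_j .
$$
Where $Q_j>0$, we take for $\varphi_j$ the continuous function of the state given by Equation~\eqref{F3}. Almost everywhere on $\{Q_j=0\}$ we have $a_{j+1}\le\gamma+a_j$. Induction on $i$ then gives the following property.
\begin{itemize}
\item[\textbf{(P)}] Suppose that $(L-1)\gamma+\varphi_j\le1-\delta<1$ on a time interval, and list the other stations in the order $j+1,\dots,j+L-1$. Within this interval, once the first $i\ge0$ of them are empty they remain empty, and the next one drains at rate at least $\delta$ until it is empty.
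\end{itemize}

Let $\cZ_1$ be the set of states in $\cZ$ with $Q_1>0$ and $Q_j=0$ for $j\ne1$. Let $\pi$ be the rotation that renames station $j+1$ as $j$. The following criterion is in the spirit of \cite{RS,Br94}.

\begin{lemma}
\label{LemTrans}
Let $\cS\subset\cZ_1$ be a nonempty compact set on which $(L-1)\gamma+\varphi_1<1$. Assume that there are a neighbourhood $U$ of $\cS$ in $\cZ_1$ and constants $T,c_0>0$, $g>1$ with the following property. For every fluid solution starting in $U$, there are $t\le T$ and $s\ge g$ such that $\pi z(t)\in s\cS$ and $|z|\ge c_0$ on $[0,t]$. Then the ring is transient.
\end{lemma}

\begin{proof}
Let $\cS^\eta$ be the set of points of $\cZ$ at distance at most $\eta$ from $\cS$. Consider a fluid solution starting in $\cS^{2\eta}$, with $\eta$ small. Property (P) applies with $j=1$, a fixed $\delta$ and a fixed time interval, and $Q_j(t)=O(\eta+t)$ for $j\neq1$. Hence the solution is in $\cZ_1$ at some time $O(\eta)$, at distance $O(\eta)$ from $\cS$, and therefore in $U$. We can thus fix $\eta<c_0/2$ such that the assumed property holds for all solutions starting in $\cS^{2\eta}$, with $T+1$ and $c_0/2$ in place of $T$ and $c_0$.

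Suppose that $X(0)\in R\,\cS^\eta$. By Lemma~\ref{LemApprox}, with probability at least $1-C/R$ the process $\pi X$ enters $\bigcup_{R'\ge gR}R'\cS^\eta$ before $X$ visits the empty state. We iterate this by the strong Markov property and the symmetry of the ring. The chain is not explosive, so it never visits the empty state with probability at least $1-C\sum_{n\ge0}(g^nR)^{-1}$. This is positive for large $R$. By the definition of $\cZ$, the set $R\,\cS^\eta$ meets $\mathcal E$ for arbitrarily large $R$. Irreducibility completes the proof.
\end{proof}

\subsection{The threshold for two stations}

For $L=2$, customers follow the routes $1\to2$ and $2\to1$, each at rate $\gamma=\rho/2$.

\begin{theorem}
\label{ThTwo}
Consider the ring with two stations, and let $\beta$ be given by Equation~\eqref{defbeta}.
\begin{itemize}
\item[(a)] If $\rho<\min(1,2/\beta)$, the ring is stable.
\item[(b)] If $\beta>2$, there is $\rho_0<1$, depending on the distribution of $B$, such that the ring is transient for all $\rho\in(\rho_0,1)$.
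\end{itemize}
\end{theorem}

Throughout the proof, we write
$$
\eps=1-\rho,\qquad F_j=N_{(j,1)},\qquad \xi_j=\gamma+\varphi_j-1 .
$$
The fluid equations give
\begin{equation}
\label{two}
\dot F_1=\gamma-\varphi_1=-\eps-\xi_1,\qquad \xi_1\le\dot Q_2\le\xi_1^+,\qquad \dot Q_2=\xi_1\ \text{ if }Q_2>0,
\end{equation}
and the same relations with the stations exchanged. On a busy period we have $x_{(j,1)}=\gamma Q_j$. Writing $y^0=y^0_{(j,1)}$, Equation~\eqref{conv} becomes
\begin{equation}
\label{phi}
\varphi_j(v)=\frac{y^0(v)}{Q_j(v)}+\gamma\int h(s)\frac{Q_j(v-s)}{Q_j(v)}\,ds .
\end{equation}
The integral is over $[0,v]$ on the initial busy period, and over $[0,\infty)$ otherwise.

\begin{proof}[Proof of Theorem~\ref{ThTwo}(a)]
Let $(Q_j')^-$ be the negative part of $Q_j'$, extended by $0$ before the busy period. Since $Q_j(v-s)-Q_j(v)\le\int_{v-s}^v(Q_j')^-$, Equation~\eqref{phi} yields
$$
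Q_j(\varphi_j-\gamma)\le y^0+\gamma\,\Hb*(Q_j')^- .
$$
Outside the busy periods, $\varphi_j=\gamma$ almost everywhere. Put $I_j=\int_0^T(\dot Q_j)^+dt$. As $\xi_1\le\varphi_1-\gamma$, we obtain
$$
I_2\le\int_0^T(\varphi_1-\gamma)^+dt\le F_1(0)+\gamma\beta\int_0^T(\dot Q_1)^-dt\le F_1(0)+\gamma\beta\big(I_1+Q_1(0)\big).
$$
The same holds with the stations exchanged. Since $\gamma\beta<1$, the total variation of $Q_1$ and $Q_2$ on $[0,\infty)$ is at most $C|z(0)|$. Their derivatives are bounded, so Condition~\eqref{crit} holds.
\end{proof}

\subsection{Transfer of the backlog}

We now assume that $\beta>2$ and that $\eps$ is small. We can choose constants $s_0,\delta_0>0$ and $\kappa,g>1$, independent of $\eps$, such that $g^3<\beta/2$ and
\begin{equation}
\label{gain}
\gamma\int_0^{s_0}h(s)\,\delta s\,ds\ge\gamma\int_0^{s_0}h(s)(1-e^{-\delta s})\,ds\ge\kappa\delta,\qquad0<\delta\le\delta_0 .
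\end{equation}
Set $V=2\log(1/\eps)$, which we may assume exceeds $s_0$.

For $z\in\cZ_1$ with $Q_1=1$, write $y^0=Y_{(1,1)}(z;\cdot)$ and define
\begin{align*}
\chi(v)&=\gamma-1+e^{\eps v}y^0(v)+\gamma\int_0^vh(s)e^{\eps s}ds,\\
\Gamma(v)&=\int_v^\infty y^0+\gamma\int_0^v\Hb(s)e^{-\eps(v-s)}ds .
\end{align*}
By Equations~\eqref{phi} and \eqref{conv}, these are the values of $\xi_1$ and $F_1$ along a solution starting from $z$, for as long as $Q_1(v)=e^{-\eps v}$.

Let $\cS$ be the set of $z\in\cZ_1$ with $Q_1=1$ such that
\begin{equation}
\label{defS}
y^0(v)=\gamma\int_0^\infty h(v+s)\P(S>s)\,ds=\gamma\,\E\big(\Hb(v)-\Hb(v+S)\big),\qquad v\ge0,
\end{equation}
for some random variable $S$ with values in $[0,\infty]$. By Equation~\eqref{profile}, this is the form taken by the release profile of a station whose content has never decreased. The set $\cS$ is compact, because the distributions on $[0,\infty]$ form a compact set. It is not empty: take $S=0$ and a state with customers of class $(1,2)$ only. On $\cS$ we have $\gamma+\varphi_1\le2\gamma<1$.

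\begin{lemma}
\label{LemChi}
Let $\eps$ be small enough. For all $z\in\cZ_1$ with $Q_1=1$ that are close enough to $\cS$, we have $\chi\ge\eps^2$ on $[V,\infty)$, and there is $v_1\in(0,V)$ such that
$$
\chi<0\text{ on }[0,v_1),\qquad\chi>0\text{ on }(v_1,\infty),\qquad\chi'(v_1)>0,\qquad\Gamma(v_1)>g^3 .
$$
\end{lemma}

\begin{proof}
For any $z$ and any $v\ge V$, Inequality~\eqref{gain} and the bound $\Hb(V)\le b\eps^2$ give
$$
\chi(v)\ge\gamma-1+\gamma\int_0^Vh(s)(1+\eps s)\,ds\ge(\kappa-1)\eps-b\eps^2\ge\eps^2 .
$$
Let now $z\in\cS$ and $f(v)=\E\,\Hb(v+S)$. An integration by parts shows that
\begin{equation}
\label{chi}
\chi(v)=-\eps+\gamma\eps\int_0^v\Hb(s)e^{\eps s}ds-\gamma e^{\eps v}f(v).
\end{equation}
Hence $\chi(0)<0$ and, for $v>0$,
$$
\chi'(v)=\gamma e^{\eps v}\,\E\Big(\eps\big(\Hb(v)-\Hb(v+S)\big)+h(v+S)\Big)>0 .
$$
So $\chi$ has exactly one zero $v_1$, which is simple and lies in $(0,V)$. Equation~\eqref{chi} at $v_1$ gives $f(v_1)\le\beta\eps$. By Equation~\eqref{kernels} we have $\int_w^\infty\Hb\le b\Hb(w)$, and therefore $\int_{v_1}^\infty f\le b\beta\eps$. Since $y^0=\gamma(\Hb-f)$, it follows that
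$$
\Gamma(v_1)\ge\gamma\beta\big(e^{-\eps V}-b\eps\big).
$$
The right-hand side tends to $\beta/2>g^3$ as $\eps\to0$. This proves the statement on $\cS$. For fixed $\eps$, the functions $\chi$, $\chi'$ and $\Gamma$ depend continuously on $z$, uniformly on $[0,V]$. The statement thus extends to a neighbourhood of $\cS$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThTwo}(b)]
Consider a fluid solution starting from a state as in Lemma~\ref{LemChi}, and let $t_2$ be the first zero of $Q_1$. By Equation~\eqref{two},
\begin{equation}
\label{cons}
Q_1(t)+F_2(t)=1-\eps t,\qquad t\le t_2 .
\end{equation}
In particular, $t_2$ is finite and $Q_1\le1$ on $[0,t_2]$. Unless otherwise stated, $v$ is the virtual time of station~1, so that $v\ge t$. We shall use the identity $(\log Q_j)'=\dot Q_j$.

\emph{Step 1: station 2 starts to fill.} As long as $\xi_1<0$, station~2 remains empty. Then $Q_1=e^{-\eps v}$ and $\xi_1=\chi(v)$. This lasts until the time $t_1<V$ at which $v=v_1$.

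The function $\xi_1$ is Lipschitz near $t_1$ and vanishes at $t_1$. Hence $F_2\le bQ_2=O((t-t_1)^2)$. By Equation~\eqref{cons}, $Q_1(v)=e^{-\eps v}+O((v-v_1)^2)$, and Equation~\eqref{phi} then gives $\xi_1=\chi(v)+O((v-v_1)^2)$. Since $\chi'(v_1)>0$, we have $\xi_1>0$ immediately after $t_1$.

\emph{Step 2: the transfer is monotone.} Let $\zeta=\gamma-\varphi_2$, so that $\dot Q_1=-\eps-\zeta$ before $t_2$. Suppose that $\xi_1>0$ on $(t_1,t)$ for some $t\in(t_1,t_2)$. Then $Q_2$ increases from $0$ on this interval, and Equation~\eqref{phi} for station~2 gives $\zeta\ge0$. Thus $\dot Q_1\le-\eps$ on $[0,t]$, so that $Q_1(v-s)/Q_1(v)\ge e^{\eps s}$ for $0\le s\le v$. Equation~\eqref{phi} for station~1 now gives
\begin{equation}
\label{compar}
\xi_1(t)\ge\chi(v(t))>0 .
\end{equation}
By continuity, $\xi_1$ has no zero in $(t_1,t_2)$. On the whole of this interval, $Q_2$ increases, $\zeta\ge0$, and Inequality~\eqref{compar} holds. Moreover, by Equation~\eqref{two},
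\begin{equation}
\label{cons2}
Q_2(t)+F_1(t)=\Gamma(v_1)-\eps(t-t_1),\qquad t_1\le t\le t_2 .
\end{equation}

\emph{Step 3: the transfer is fast.} Equation~\eqref{cons2} gives $Q_2\le F_1(t_1)\le b$. At either station, a virtual time $s_0$ therefore takes a real time at most $\tau=bs_0$. Let $V+\tau\le t<t_2$ and $0<\delta\le\delta_0$.
\begin{itemize}
\item Suppose that $\xi_1\ge\delta$ on $[t-\tau,t]$. In the virtual time of station~2, the ratio $Q_2(v-s)/Q_2(v)$ is at most $e^{-\delta s}$ for $s\le s_0$, and at most $1$ for all $s$. By \eqref{phi} and \eqref{gain}, $\zeta(t)\ge\kappa\delta$.
\item Suppose that $\zeta\ge\delta$ on $[t-\tau,t]$. Then $Q_1(v-s)/Q_1(v)\ge e^{\eps s}+\delta s$ for $s\le s_0$. By \eqref{phi} and \eqref{gain}, $\xi_1(t)\ge\chi(v)+\kappa\delta\ge\kappa\delta$.
\end{itemize}
By Inequality~\eqref{compar}, $\xi_1\ge\eps^2$ on $[V,t_2)$. We apply the two implications alternately $O(\log(1/\eps))$ times. This shows that $\zeta\ge\delta_0$ at all times before $t_2$ that exceed a constant multiple of $\log(1/\eps)$. Station~1 then empties within a further time $1/\delta_0$. Hence $t_2=O(\log(1/\eps))$, with a constant depending only on the distribution of $B$.

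\emph{Step 4: conclusion.} At time $t_2$ we have $F_1=0$. For small $\eps$, Equation~\eqref{cons2} gives $Q_2(t_2)\ge g^3-\eps t_2\ge g^2$. Equation~\eqref{cons} gives $|z|\ge1/(2b)$ on $[0,t_2]$. Let $v_2$ be the virtual time of station~2 at $t_2$. Since $Q_2$ has increased from $0$, we can define $S$ by
$$
\P(S>s)=Q_2(v_2-s)/Q_2(v_2).
$$
Equation~\eqref{profile} then shows that $\pi z(t_2)\in Q_2(t_2)\,\cS$.

Let $U$ be the set of multiples, by a factor in $(1/g,g)$, of the initial states considered above. By scaling, the assumptions of Lemma~\ref{LemTrans} hold for $U$.
\end{proof}

Combining Theorems~\ref{ThStab} and \ref{ThTwo}, we obtain the threshold announced in the Introduction.

\begin{corol}
\label{CorMain}
Consider the networks of Section~\ref{Sec:Model} in which all loads are less than one and all stations have batch size distributed as $B$.
\begin{itemize}
\item[(a)] If $B=k$ is constant, all these networks are stable if and only if $k\le3$.
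\item[(b)] If $B$ is geometric, all these networks are stable when $\E(B)\le4$, and some are transient when $\E(B)\ge5$.
\end{itemize}
\end{corol}

\begin{proof}
For $k\ge4$ we have $\beta\ge25/12$. For geometric batches with mean $1/(1-q)$, we have $\beta=\sum_{i\ge1}q^{i-1}/i=-q^{-1}\log(1-q)$. This increases with $q$ and equals $\frac54\log5>2$ at $q=4/5$.
\end{proof}

\section{Large batches and small loads}
\label{Sec:Large}

When batches are large, a station releases almost no customer until it is nearly empty. In a long ring this destroys most of the capacity.

\begin{theorem}
\label{ThRing}
Consider the ring with $L$ stations.
\begin{itemize}
\item[(a)] If $\rho<2/(L+1)$, the ring is stable for every batch size $B$ with finite variance.
\item[(b)] If $2/(L+1)<\rho\le1/3$, there is an integer $k_0=k_0(L,\rho)$ such that the ring is transient whenever $B$ has finite variance and $\P(B\le k_0)\le1/k_0$.
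\end{itemize}
\end{theorem}

Part (b) covers constant and geometric batches with a large enough mean. It shows that the constant in (a) is the best possible for $L\ge6$, and that transience occurs at arbitrarily small loads.

\subsection{Stability below the threshold}

\begin{proof}[Proof of Theorem~\ref{ThRing}(a)]
We propagate a bound on bursts along the routes, as in the calculus of Cruz \cite{Cruz}. Let $\tau_j$ be the measure of $\{t\le T:Q_j(t)>0\}$, let $\tau=\sum_j\tau_j$, and put $I_c=\int_0^T(a_c-\gamma)^+dt$. Equation~\eqref{F2} gives
$$
(1-\rho)\tau_j\le Q_j(0)+\sum_lI_{(j,l)} .
$$
For $c\in j$, we have $d_c=a_c$ almost everywhere on $\{Q_j=0\}$. On the rest of $[0,T]$, the integral of $d_c$ exceeds that of $a_c$ by at most $N_c(0)$. Hence
$$
I_{(j,1)}=0,\qquad I_{(j+1,l+1)}\le I_{(j,l)}+\gamma\tau_j+N_{(j,l)}(0).
$$
It follows that $\sum_jI_{(j,l)}\le(l-1)\gamma\tau+C|z(0)|$, and then
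$$
(1-\rho)\tau\le\frac{\rho(L-1)}2\,\tau+C|z(0)| .
$$
For $\rho<2/(L+1)$, this bounds $\tau$ by a multiple of $|z(0)|$, uniformly in $T$. Condition~\eqref{crit} follows because $\dot Q_j$ is bounded and vanishes almost everywhere on $\{Q_j=0\}$.
\end{proof}

\subsection{Transience above the threshold}

\begin{proof}[Proof of Theorem~\ref{ThRing}(b)]
For $\alpha\ge1$, set $w_l=\sum_{i=1}^{L-l}\alpha^{-i}$. Then $w_L=0$ and $\alpha w_l=1+w_{l+1}\le L$ for $l<L$. At $\alpha=1$ we have $\gamma\sum_lw_l=\rho(L-1)/2>1-\rho$. We can therefore fix $\alpha>1$ such that $\gamma\sum_lw_l=1-\rho$. Define
$$
W_j=Q_j+\sum_{l<L}w_lN_{(j,l)} .
$$

Let $\eta>0$ be small, depending only on $L$ and $\rho$, and let $V=2\log(1/\eta)$. In this proof, the constants in $O(\cdot)$ depend only on $L$ and $\rho$. Since $\sum_iE_i/i=\infty$ almost surely, we can choose $k_0$ so that the assumption on $B$ implies
\begin{equation}
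\label{large}
\P(G\le V+31)\le\eta^2 .
\end{equation}
Then $\int_0^Vh\le\eta^2$, and $h\le1-\Gb\le\eta^2$ on $[0,V]$. Define
\begin{align*}
\cS&=\Big\{z\in\cZ_1:\ W_1=1,\ Q_1\ge\frac1{2L},\ \max_{s\le V}Y_1(z;s)\le0.6\,\eta\Big\},\\
U&=\Big\{z\in\cZ_1:\ |W_1-1|<\eta,\ Q_1>\frac1{3L},\ \max_{s\le V}Y_1(z;s)<0.62\,\eta\Big\}.
\end{align*}
The set $\cS$ is compact and $U$ is a neighbourhood of it in $\cZ_1$. The state with $Q_1=1$, $n_{(1,L),i}=q_i$ and no other customers belongs to $\cS$. On $\cS$ we have $(L-1)\gamma+\varphi_1\le\rho+O(\eta)<1$. We check the remaining assumption of Lemma~\ref{LemTrans} for a fluid solution starting in $U$.

\emph{Step 1: station 1 holds its customers.} Let $t_1=(Q_1(0)-\eta)/(1-\rho)$. Suppose that the other stations have been empty up to some time $t\le t_1$. Each class of station~1 has then been fed at rate $\gamma$, since no route visits this station twice. Hence $Q_1=Q_1(0)e^{-(1-\rho)v}\ge\eta$ and $v\le V$. Equation~\eqref{conv} gives $y_1\le0.62\,\eta+O(\eta^2)$, so that $\varphi_1\le0.65<1-\rho$. By continuity and (P), the other stations remain empty until $t_1$, and $Q_1(t_1)=\eta$.

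The departures from station~1 on $[0,t_1]$ amount to $\int y_1\,dv\le\eta V$. Therefore
$$
N_{(1,l)}(t_1)=\nu_l+O(\eta V),\qquad\text{where}\quad\nu_l=N_{(1,l)}(0)+\frac{\gamma Q_1(0)}{1-\rho}.
$$
The sum $\nu=\sum_{l<L}\nu_l$ lies between two positive constants, and $\sum_{l<L}w_l\nu_l=W_1(0)$.

\emph{Step 2: the customers move to station 2.} At time $t_1$, no customer in the network has yet to reach station~1. Each class of this station thus receives at most $\gamma(t-t_1)$ during $[t_1,t]$. The first zero $t_2$ of $Q_1$ consequently satisfies
$$
t_2-t_1\le\tau:=\frac{\eta}{1-\rho}\le\frac32\eta .
$$
By Inequality~\eqref{QN}, $N_2-Q_2\ge0$. This difference vanishes at $t_1$ and its derivative is at most $1-d_2$. Hence
\begin{equation}
\label{leak}
\int_{t_1}^td_2\le t-t_1,\qquad0\le N_2(t)-Q_2(t)\le t-t_1,\qquad t\ge t_1 .
\end{equation}
Let $t_3=t_1+10^L\eta$. It follows that, on $[t_2,t_3]$,
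$$
N_{(2,1)}=O(\eta),\qquad N_{(2,l+1)}=\nu_l+O(\eta V),\qquad Q_2=\nu+O(\eta V),
$$
and therefore
\begin{equation}
\label{growth}
W_2=\sum_{l<L}(1+w_{l+1})\nu_l+O(\eta V)=\alpha+O(\eta V),\qquad Q_2\ge\frac{W_2}{2L}.
\end{equation}
In the same way, $Q_2=O(1)$ and $N_1+N_2\ge\nu/2$ on $[t_1,t_3]$. Thus $|z|\ge\min(\eta,\nu/(2b))$ on $[0,t_3]$.

\emph{Step 3: the content of station 2 is almost increasing.} We claim that
\begin{equation}
\label{draw}
Q_2(t')\le Q_2(t)+\rho\tau,\qquad t_1\le t'\le t<t_2 .
\end{equation}
We may assume that $t'$ maximizes $Q_2$ on $[t_1,t]$ and that $Q_2(t')>Q_2(t)$. Then $t'$ is an interior point with $Q_2(t')>0$, so $\varphi_1(t')=1-\gamma$. Let $\Delta$ be the virtual time elapsed at station~1 between $t'$ and $t$. Both $Q_1$ and $\varphi_1Q_1=\sum_{l<L}n_{(1,l),1}$ satisfy the differential inequality $df/dv\ge-f$. Hence
\begin{align*}
\int_{t'}^t\varphi_1&\ge(1-\gamma)Q_1(t')(1-e^{-\Delta})\\
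&\ge(1-\gamma)\big(Q_1(t')-Q_1(t)\big)\ge(1-\gamma)(t-t'-\rho\tau),
\end{align*}
where the last step uses that station~1 receives at most $\rho\tau$ during $[t_1,t_2]$. Since $\dot Q_2\ge\varphi_1-(1-\gamma)$, Inequality~\eqref{draw} follows.

\emph{Step 4: the new release profile.} Let $v$ now be the virtual time of station~2 in the busy period containing $t_2$, with $v=0$ at $t_2$. This busy period does not start before $t_1$, so $\int_{-\infty}^0Q_2\,dv\le\tau$. Thus $Q_2\le\tau/30$ at some point of $(-30,0)$. Since $\rho\le1/3$, Inequality~\eqref{draw} gives
$$
Q_2(v)\le\rho\tau+\frac{\tau}{30}\le0.55\,\eta,\qquad v\le-30 .
$$
Fix a time in $[t_2,t_3]$. Its virtual time $v$ is $O(\eta)$, hence at most $1$. Let $\tilde Q=\ee*(x_2\mathbf 1_{(-\infty,v]})$. This function equals $Q_2$ up to $v$ and decreases afterwards. Since $M=E_1+G$, Equation~\eqref{profile} and Inequality~\eqref{large} yield
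\begin{equation}
\label{newprofile}
Y_2(z(v);s)=\E\,\tilde Q(v+s-G)\le0.55\,\eta+O(\eta^2)\le0.6\,\eta,\qquad s\le V .
\end{equation}

\emph{Step 5: the other stations empty.} Taking $s=0$ in \eqref{newprofile} shows that $\varphi_2=O(\eta)$ on $[t_2,t_3]$. On this interval, (P) applies with $j=2$ and $\delta=1/3$. By Step~2, and because stations $3,\dots,L$ are empty at $t_1$, each station $j\ne2$ receives at most $(1+\rho)(t-t_1)$ during $[t_1,t]$. Hence $Q_j(t)\le\eta+2(t-t_1)$.

Suppose that the first $i$ stations of the list $3,\dots,L,1$ are empty at time $t_1+u$, with $u\ge2\eta$. The next one is then empty by time $t_1+u+3(\eta+2u)\le t_1+10u$. Starting from $i=0$ and $u=2\eta$, we find that all $L-1$ stations of the list are empty at $t_3$.

Together with \eqref{growth} and \eqref{newprofile}, this shows that $\pi z(t_3)\in s\cS$ with $s=W_2(t_3)\ge(1+\alpha)/2$. Lemma~\ref{LemTrans} completes the proof.
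\end{proof}

\section{Conclusion}
\label{Sec:Conclusion}

Splitting a customer into jobs does not change the load of a PS station, but it changes the times at which customers are released. In networks of Kelly type with exponential jobs, this is harmless for stability up to three jobs per customer, and it can cause transience from four jobs on. A network with cyclic routes that processes large batches therefore cannot be dimensioned from its loads alone. Sharing each server equally among batches removes the problem \cite{BCMP,Kelly}.

Several questions remain. For geometric batches, Corollary~\ref{CorMain} does not locate the transition between the means $4$ and $5$. When $\beta>2$, we have not determined the exact stability region of the network with two stations; for $B=4$, it contains all $\rho<24/25$. In Theorem~\ref{ThRing} the batches grow as the load decreases, and we do not know whether one fixed batch size can cause transience at arbitrarily small loads. Service times that are not exponential, or that depend on the class, are not covered.

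\appendix

\section{Proofs of Lemmas~\ref{LemApprox} and \ref{LemStab}}
\label{AppFluid}

\begin{proof}[Proof of Lemma~\ref{LemApprox}]
For the Markov chain, put $d_c=\mu_jn_{c,1}/Q_j$, with $d_c=0$ if $Q_j=0$, and $a=\gamma+P^{\mathsf T}d$. Each job at station $j$ is completed at rate $\mu_j/Q_j$. Each of the processes $Q_j$, $N_c$ and $n_{c,i}$ is the sum of its initial value, the integral of a bounded drift, and a martingale. The drifts satisfy the relations that \eqref{F1}--\eqref{F3} impose on the derivatives. The martingales have variance $O(t)$, because the jump rates are bounded and the batch sizes have finite variance.

Rescale time and space by $R$. For an integer $I$, consider the event that the rescaled martingales of $Q_j$, $N_c$ and $n_{c,i}$, $i\le I$, are all bounded by $1/I$ on $[0,I]$. By Doob's inequality, its probability is at least $1-C_I/R$.

We claim that, for some $I$, every rescaled path in this event with $|X(0)|\le R_0R$ is within $\eta$ of a fluid solution on $[0,T]$. Otherwise, choose a counterexample for each $I$. By the Arzel\`a--Ascoli theorem and a diagonal argument, a subsequence converges locally uniformly in each coordinate, and so do the integrals of the rates $d_c$. Since $\sum_{i>m}n_{c,i}\le b_jQ_j/m$, the convergence holds in $\ell^1$. The linear relations pass to the limit. So do the relations required when $Q_j>0$, on any compact interval where the limit of $Q_j$ is positive. The limit is therefore a fluid solution, which is a contradiction.
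\end{proof}

\begin{proof}[Proof of Lemma~\ref{LemStab}]
Consider a fluid solution with $|z(0)|\le2$. All the constants below depend only on the network. By Equation~\eqref{F1},
$$
a-\lambda=-(I-P^{\mathsf T})^{-1}P^{\mathsf T}\dot N ,
$$
where $I$ is the identity matrix. Since $N$ is bounded by Condition~\eqref{crit}, the integral of $a_j-\lambda_j$ over any interval is bounded by a constant. As $\lambda_j<\mu_j$ and $Q_j$ is bounded, the lengths of all busy periods are bounded by a constant $\tau$. The Cauchy--Schwarz inequality gives
$$
Q_j(t)^2\le\tau\int_t^{t+\tau}\dot Q_j^2 ,
$$
so that $\int_0^\infty|z|^2dt\le C_1$. Condition~\eqref{crit}, applied to shifted solutions, gives $|z(T)|\le C|z(t)|$ for $t\le T$. Hence $T|z(T)|^2\le C^2C_1$, and we can fix $T$ such that $|z(T)|\le1/4$ for all these solutions.

Let $R=|X(0)|$ be large. By Lemma~\ref{LemApprox} with $\eta=1/4$, we have $|X(RT)|\le R/2$ with probability $1-O(1/R)$. Moreover, $\E|X(RT)|^2=O(R^2)$. Therefore
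$$
\E|X(RT)|\le\tfrac34R
$$
for all initial states outside a finite set. By the multiplicative form of Foster's criterion (\cite{Dai}, \cite[Chapter~4]{BrBook}), this inequality implies positive recurrence for an irreducible chain with bounded rates whose sets $\{|z|\le R\}$ are finite.
\end{proof}

\section{Proof of Lemma~\ref{LemIneq}}
\label{AppIneq}

In the first case $\beta\le11/6$, and in the second $\beta\le\frac43\log4<1.85$. In both cases $\beta-1<6/7$, so it suffices to prove that
\begin{equation}
\label{goal}
K(r,1)\le\tfrac76K(\sigma+1-r,\sigma),\qquad(r,\sigma)\in\mathcal C .
\end{equation}
This is clear if $\sigma=0$, so let $\sigma>0$. Put $p=\sqrt r$ and $\omega=p-1$.

We first bound the left-hand side. The function
$$
p\mapsto\frac{(p-1)(p+5)}{2(2p+1)}-\log p
$$
vanishes at $1$ and has derivative $(p-1)^3/(p(2p+1)^2)$. It is therefore nonnegative. Since $K(r,1)=2p^2\log p-p^2+1$ and $p^2+4p+1\le\frac32(p+1)^2$, we deduce that
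$$
K(r,1)\le(p-1)^2\,\frac{p^2+4p+1}{2p+1}\le\frac{(r-1)^2}{2\left(1+\frac23\omega\right)} .
$$

For the right-hand side, let $\Theta$ have density $2(1-t)$ on $[0,1]$. Its mean is $1/3$ and its variance is $1/18$. Set $Z=\sigma-(r-1)\Theta$, which is almost surely positive. Taylor's formula gives
$$
K(\sigma+1-r,\sigma)=\frac{(r-1)^2}{2\Lambda},\qquad\text{where}\quad\Lambda=\frac1{\E(1/Z)}\le\E(Z)=\sigma-\frac{r-1}3 .
$$
Inequality~\eqref{goal} thus follows from
\begin{equation}
\label{goal2}
\Lambda\le\tfrac76\left(1+\tfrac23\omega\right).
\end{equation}

\emph{Batches of size at most $3$.} Each point of the curve \eqref{curve} is a convex combination of $(1,0)$, $(2u,u)$ and $(3u^2,u+u^2)$. These three points lie in the closed convex set $\{3\sigma\le r+2\sqrt r\}$, which therefore contains $\mathcal C$. Hence $\Lambda\le\E(Z)\le1+\frac23\omega$, and Inequality~\eqref{goal2} holds.

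\emph{Geometric batches.} The points of the curve are $((1-q)m^2,\,m-1)$ with $m=1/(1-qu)$. For $q\le3/4$ they lie in the closed convex set $\{4r\ge(1+\sigma)^2\}$. So $\sigma\le2p-1$ on $\mathcal C$, and
$$
\E(Z)\le1+\tfrac43\omega-\tfrac13\omega^2 .
$$
This proves Inequality~\eqref{goal2} for $\omega\le0$. If $\omega>0$, then $Z\le\sigma$, and
$$
\E(Z)-\Lambda=\E\,\frac{(Z-\Lambda)^2}{Z}\ge\frac{\operatorname{Var}(Z)}\sigma\ge\frac{\omega^2(p+1)^2}{18(2p-1)}\ge\frac{\omega^2}6 ,
$$
because $(p+1)^2-3(2p-1)=(p-2)^2\ge0$. Consequently,
$$
\tfrac76\left(1+\tfrac23\omega\right)-\Lambda\ge\tfrac16-\tfrac59\omega+\tfrac12\omega^2=\tfrac12\left(\omega-\tfrac59\right)^2+\tfrac1{81}>0 ,
$$
which completes the proof. \qed

\end{document}
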